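\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\tr}{tr}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Xh}{\widehat{X}}
\newcommand{\Qo}{\mathcal{Q}^{\circ}}
\newcommand{\Qd}{\mathcal{Q}^{\dagger}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{Joint Rate Distortion Function of Two Gaussian Vectors with Individual Square-Error Criteria: A Short Proof by Orthogonal Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Stylianou, Charalambous and Charalambous on the joint rate distortion function (RDF) of two jointly Gaussian vectors with individual square-error criteria. The theorem expresses the RDF as a log-determinant program, and realizes an optimal test channel as a linear map plus independent Gaussian noise. Projecting the source on the reproduction gives the constraints of the program, and projecting the reproduction on the source gives the realization. One likelihood ratio gives both the lower bound on the rate and its attainment. The same argument covers singular covariances, with determinants taken on the range of the source covariance. When the RDF is finite, it also shows that the optimal test channel is unique exactly when both trace constraints of the program are active at the optimum.
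\end{abstract}

\section{Literature Review, Problem Formulation, and Contributions}

\subsection{Literature Review}

Gray \cite{gray} bounded the joint RDF from below by means of marginal and conditional RDFs. Xiao and Luo \cite{xiao} expressed the RDF of a nonsingular Gaussian vector, with one square-error constraint per coordinate, as a determinant maximization (restated in \cite[Lemma~2]{chen}), and solved it for two coordinates. Lapidoth and Tinguely \cite{lapidoth} obtained that solution by scaling and reverse water-filling. Stylianou, Charalambous and Charalambous \cite[Theorem~III.2]{scc} treated two vector sources and gave a forward realization of an optimal test channel. Theirs is the theorem proved here. The later papers \cite{scc25,chen} quote these characterizations and study the resulting programs.

The derivation in \cite{scc} passes through a reduction to conditional means, sufficient conditions for that reduction to be tight, and the optimality of Gaussian laws, for which it appeals to the classical case. It then solves for the realization when the reproduction has invertible covariance, and refers to pseudoinverses otherwise.

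The shortest route known to us is the vector form of the textbook entropy argument \cite[Section~10.3.2]{cover}, outlined for a nonsingular source and a covariance constraint by Rahman and Wagner \cite[Section~4]{rahman}. One replaces the reproduction by a conditional mean and bounds the error covariance. One then writes the rate as a difference of differential entropies, drops a conditioning, and applies the maximum entropy theorem. A backward channel attains the bound, and the Gaussian conditioning formulas put it in forward form.

Our tools are classical as well. Comparison with an auxiliary backward channel underlies the Shannon lower bound and its equality condition \cite[Chapter~4]{berger}, \cite{kostina}. It is also the variational bound of Barber and Agakov \cite{barber}, whose linear Gaussian case is associated with Linsker. Lemma~\ref{lem} is that case, with the remainder retained and degenerate covariances allowed. The channel that attains the bound is the usual backward channel \cite{cover,xiao}.

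\subsection{Problem Formulation}

Let $X_i:\Omega\to\mathbb{R}^{p_i}$, $i=1,2$, be random variables (RVs), let $p=p_1+p_2$, and suppose that
\[
X=(X_1\T,X_2\T)\T\in G(0,Q),\qquad Q\succeq 0,
\]
that is, $X$ is Gaussian with mean zero and covariance $Q$. For $\Delta_1,\Delta_2\in[0,\infty)$, call a reproduction $\Xh=(\Xh_1\T,\Xh_2\T)\T$ \emph{admissible} if
\[
\Ex\|X_i-\Xh_i\|^2\le\Delta_i,\qquad i=1,2.
\]
The joint RDF is
\begin{equation}
R_{X_1,X_2}(\Delta_1,\Delta_2)=\inf I(X;\Xh), \label{rdf}
\end{equation}
where the infimum is over all joint laws with $X\in G(0,Q)$ and $\Xh$ admissible. The reproduction need not be Gaussian, be centered, or have a density. The objective is to evaluate \eqref{rdf} and to realize a test channel that attains it.

\subsection{Contributions}

\begin{enumerate}
\item A proof of both parts of \cite[Theorem~III.2]{scc}, for all $Q\succeq0$ and $\Delta_1,\Delta_2\ge0$, with determinants taken on the range of $Q$ (Theorem~\ref{thm}). The gain over the entropy argument lies in the number of steps and in the prerequisites. One identity replaces the entropy calculations in both the converse and the direct part. Finite-dimensional projection replaces both the reduction to conditional means and the conditioning formulas. No differential entropy, data processing inequality or theorem on Gaussian optimality is used, and a degenerate reproduction is not a separate case.
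\item Two consequences, which the proof does not need. When the RDF is finite, we decide whether the optimal test channel is unique. When $Q\succ0$ and $\Delta_1,\Delta_2>0$, we recover the closed form of \cite[Theorem~III.3]{scc} without Lagrange multipliers.
\end{enumerate}

\section{Properties of Arbitrary Test Channels}

Logarithms are natural. For a $p\times p$ matrix $\Sigma$, the diagonal blocks of sizes $p_1$ and $p_2$ are $\Sigma_1$ and $\Sigma_2$. The relative entropy $D(P\|P')$ is $\int\log(dP/dP')\,dP$ if $P\ll P'$, and $+\infty$ otherwise. By definition, $I(X;\Xh)=D(P_{X,\Xh}\|P_X\otimes P_{\Xh})$. We use three elementary facts.

\begin{itemize}
\item For probability measures, $D(P\|P')\ge0$, with equality if and only if $P=P'$.
\item Uncorrelated jointly Gaussian vectors are independent.
\item For square-integrable random vectors $U,W$, there is a matrix $K$ with $\Ex\{(U-KW)W\T\}=0$. It is obtained by projecting each coordinate of $U$ on the finite-dimensional subspace $\{b\T W\}$ of $L^2$. For every $a$, the point of this subspace nearest to $a\T U$ is $a\T KW$. We call $KW$ the \emph{projection of $U$ on $W$}.
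\end{itemize}

Let $L$ be the range of $Q$. If $0\preceq\Sigma\preceq Q$, then $\Sigma$ vanishes on $L^\perp$. Hence $\Sigma$ restricts to an operator $\Sigma_L$ on $L$, and every RV with second moment matrix $\Sigma$ lies in $L$ almost surely. Put
\begin{equation}
\rho(\Sigma)=\frac12\log\frac{\det Q_L}{\det\Sigma_L}, \label{rho}
\end{equation}
with $\rho(\Sigma)=+\infty$ if $\det\Sigma_L=0$. For $Q\succ0$ this is the objective $\frac12\log(\det Q/\det\Sigma)$ of \cite{scc}. For singular $Q$ the latter ratio reads $0/0$, and the ratio in \eqref{rho} is the limit of $\det(Q+\varepsilon I_p)/\det(\Sigma+\varepsilon I_p)$ as $\varepsilon\downarrow0$. If $L=\{0\}$, determinants and densities on $L$ equal $1$.

The next lemma contains all the information theory that we need.

\begin{lemma}[Rate of a test channel]\label{lem}
Let $X\in G(0,Q)$, let $\Xh$ be any $\mathbb{R}^p$-valued RV, and let $K\in\mathbb{R}^{p\times p}$. Suppose that $E=X-K\Xh$ satisfies $\Sigma:=\Ex\{EE\T\}\preceq Q$. Then
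\[
I(X;\Xh)\ge\rho(\Sigma).
\]
Equality holds if $E\in G(0,\Sigma)$ and $E$ is independent of $\Xh$. When $\rho(\Sigma)<\infty$, it holds only in that case.
\end{lemma}

\begin{proof}
Write $P=P_{X,\Xh}$ and $P_0=P_X\otimes P_{\Xh}$.

Suppose that $\Sigma a=0$ for some nonzero $a\in L$. The set $\{(x,y):a\T x=a\T Ky\}$ has $P$-measure one. It has $P_0$-measure zero, because $a\T X$ is Gaussian with positive variance. Thus $I(X;\Xh)=\infty=\rho(\Sigma)$.

Otherwise $G(0,Q)$ and $G(0,\Sigma)$ have positive densities $\varphi_Q$ and $\varphi_\Sigma$ on $L$. Let $P_1$ be the law of $(K\Xh+Z,\Xh)$, where $Z\in G(0,\Sigma)$ is independent of $\Xh$. Since $K\Xh=X-E\in L$ almost surely, $P_1$ has the positive density $\ell(x,y)=\varphi_\Sigma(x-Ky)/\varphi_Q(x)$ with respect to $P_0$, and
\[
\log\ell(X,\Xh)=\rho(\Sigma)+\tfrac12X\T Q_L^{-1}X-\tfrac12E\T\Sigma_L^{-1}E .
\]
Both quadratic forms have mean $\dim L$. Integrating $\log\frac{dP}{dP_0}=\log\ell+\log\frac{dP}{dP_1}$ against $P$ therefore gives
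\begin{equation}
I(X;\Xh)=\rho(\Sigma)+D(P\|P_1). \label{id}
\end{equation}
If $P\not\ll P_0$, then $P\not\ll P_1$, and \eqref{id} holds with both sides infinite. Finally, $P=P_1$ says exactly that $E\in G(0,\Sigma)$ is independent of $\Xh$.
\end{proof}

\section{Optimal Test Channels and Characterization of the Joint RDF}

This section applies Lemma~\ref{lem} to the joint RDF. As in \cite{scc}, consider the realizations
\begin{equation}
\Xh=HX+V,\quad V\in G(0,Q_V)\ \text{independent of }X, \label{real}
\end{equation}
whose parameters satisfy
\begin{align}
HQ&=Q-\Sigma=QH\T\succeq0, \label{H}\\
Q_V&=HQ-HQH\T\succeq0. \label{V}
\end{align}
Define
\[
\Qo=\{\Sigma:\ 0\preceq\Sigma\preceq Q,\ \tr\Sigma_i\le\Delta_i,\ i=1,2\}.
\]
Let $\Qd$ be the set of $\Sigma\succeq0$ with $\tr\Sigma_i\le\Delta_i$, $i=1,2$, for which \eqref{H}--\eqref{V} have a solution $(H,Q_V)$.

\begin{theorem}[Characterization and realization, {\cite[Theorem~III.2]{scc}}]\label{thm}
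Let $Q\succeq0$ and $\Delta_1,\Delta_2\ge0$, and let $\rho$ be given by \eqref{rho}.

(a) The sets $\Qd$ and $\Qo$ coincide, and
\begin{equation}
R_{X_1,X_2}(\Delta_1,\Delta_2)=\min_{\Sigma\in\Qo}\rho(\Sigma), \label{main}
\end{equation}
where the value $+\infty$ is allowed. For every minimizer $\Sigma$ and every solution of \eqref{H}--\eqref{V}, the realization \eqref{real} attains the infimum in \eqref{rdf}. It satisfies $\Ex\{X|\Xh\}=\Xh$, and $X-\Xh$ has covariance $\Sigma$.

(b) If $Q\succ0$, the solution is
\begin{equation}
H=I_p-\Sigma Q^{-1},\qquad Q_V=\Sigma-\Sigma Q^{-1}\Sigma, \label{inv}
\end{equation}
and for every $\Sigma\succeq0$,
\begin{equation}
Q-\Sigma\succeq0\iff\Sigma-\Sigma Q^{-1}\Sigma\succeq0. \label{equiv}
\end{equation}
\end{theorem}

\begin{proof}
(a) \emph{Step 1: project $X$ on $\Xh$.} An admissible $\Xh$ is square-integrable, since $X$ and $X-\Xh$ are. Let $K\Xh$ be the projection of $X$ on $\Xh$, and let $\Sigma$ be the second moment matrix of $X-K\Xh$. Then $a\T\Sigma a$ is the squared distance from $a\T X$ to a subspace that contains both $0$ and $a\T\Xh$. Hence
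\[
\Sigma\preceq Q,\qquad \Sigma\preceq\Ex\{(X-\Xh)(X-\Xh)\T\}.
\]
So $\Sigma\in\Qo$, and Lemma~\ref{lem} gives $I(X;\Xh)\ge\rho(\Sigma)$.

\emph{Step 2: attain the bound.} Given any $\Sigma\in\Qo$, take independent RVs $\Xh\in G(0,Q-\Sigma)$ and $E\in G(0,\Sigma)$, and put $X=\Xh+E$. Then $X\in G(0,Q)$, $\Xh$ is admissible, and $\Ex\{X|\Xh\}=\Xh$. Lemma~\ref{lem} with $K=I_p$ gives $I(X;\Xh)=\rho(\Sigma)$. The set $\Qo$ is compact and contains $0$, so $\det\Sigma_L$ has a maximum on it. With Step~1, this proves \eqref{main}.

\emph{Step 3: project $\Xh$ on $X$.} For the pair of Step~2 and any matrix $H$, the RV $V=\Xh-HX$ satisfies
\[
\Ex\{VX\T\}=Q-\Sigma-HQ .
\]
Thus $HQ=Q-\Sigma$ says that $HX$ is the projection of $\Xh$ on $X$, and in particular a solution exists. Take any solution. Transposing gives \eqref{H}. The RVs $V$ and $X$ are jointly Gaussian and uncorrelated, hence independent, which is \eqref{real}. Taking covariances in \eqref{real} gives
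\begin{equation}
Q-\Sigma=HQH\T+Q_V, \label{pyth}
\end{equation}
which is \eqref{V}. So $\Qo\subseteq\Qd$, and the reverse inclusion is part of \eqref{H}. Since $H$ determines $Q_V$, every solution of \eqref{H}--\eqref{V} realizes the joint law of Step~2. Choosing $\Sigma$ to be a minimizer proves (a).

(b) Equation \eqref{H} gives $H$, and then $Q_V=HQ(I_p-H\T)=(Q-\Sigma)Q^{-1}\Sigma$. This is \eqref{inv}. If $0\preceq\Sigma\preceq Q$, then $Q_V$ is a covariance by Step~3, in which the trace constraints play no part. Conversely, the matrices \eqref{inv} satisfy \eqref{pyth} for every symmetric $\Sigma$, so $Q_V\succeq0$ implies $Q-\Sigma\succeq0$.
\end{proof}

The proof of the main theorem is now complete. The first corollary settles when one may speak of \emph{the} optimal test channel.

\begin{corollary}[Uniqueness]\label{uniq}
Suppose that $R_{X_1,X_2}(\Delta_1,\Delta_2)<\infty$. Then \eqref{main} has a unique minimizer $\Sigma^*$. If $\Xh$ is any optimal reproduction and $K\Xh$ is the projection of $X$ on $\Xh$, then $(X,K\Xh)$ has the joint law given by \eqref{real}--\eqref{V} with $\Sigma=\Sigma^*$. The optimal law of $(X,\Xh)$ is unique if and only if $\tr\Sigma_i^*=\Delta_i$ for $i=1,2$.
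\end{corollary}

\begin{proof}
See the Appendices.
\end{proof}

The second corollary is \cite[Theorem~III.3]{scc}, with the distortion region made explicit. For scalar blocks, see \cite{xiao} and \cite[Theorem~1]{chen}. We write $R_{X_i}$ for the square-error RDF of $X_i$ alone.

\begin{corollary}[Closed form]\label{closed}
Let $Q\succ0$ and $\Delta_1,\Delta_2>0$, and let $\Lambda$ be block diagonal with blocks $\Lambda_i=(\Delta_i/p_i)I_{p_i}$. If $\Lambda\preceq Q$, then $\Sigma^*=\Lambda$ and Gray's bound is tight:
\begin{align*}
R_{X_1,X_2}(\Delta_1,\Delta_2)&=\frac12\log\frac{\det Q}{\det\Lambda}\\
&=R_{X_1}(\Delta_1)+R_{X_2}(\Delta_2)-I(X_1;X_2).
\end{align*}
Moreover, $Q-\Sigma^*\succ0$ if and only if $Q-\Lambda\succ0$.
\end{corollary}

\begin{proof}
See the Appendices.
\end{proof}

\begin{remark}
The optimal reproduction of Theorem~\ref{thm} has covariance $Q-\Sigma^*$. For $Q\succ0$ and $\Delta_1,\Delta_2>0$, Corollary~\ref{closed} shows that this matrix is singular unless $\Lambda\prec Q$. Degenerate reproductions thus occur wherever the closed form fails, which is why Steps 1--3 avoid inverting the covariance of $\Xh$.
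\end{remark}

\section{Conclusion}

For two jointly Gaussian vectors with individual square-error criteria, the characterization of the joint RDF and the realization of an optimal test channel follow from the identity \eqref{id} and two orthogonal projections. The constraints on $\Sigma$ record that the projection of the source is at least as accurate as $0$ and as $\Xh$. The equations for $H$ and $Q_V$ are the normal equation and the Pythagorean identity of the reverse projection.

\section{Appendices}

\emph{Proof of Corollary~\ref{uniq}.} The set $\Qo$ is convex, $\Sigma_L$ determines $\Sigma$, and $\log\det$ is strictly concave on positive definite operators. Hence $\Sigma^*$ is unique.

Let $\Xh$ be optimal, and take $K$ and $\Sigma$ from Step~1. Then
\[
\rho(\Sigma^*)\le\rho(\Sigma)\le I(X;\Xh)=\rho(\Sigma^*).
\]
So $\Sigma=\Sigma^*$, and equality holds in Lemma~\ref{lem}. Therefore $E=X-K\Xh\in G(0,\Sigma^*)$ is independent of $\Xh$. Dividing the characteristic function of $X$ by that of $E$ gives $K\Xh\in G(0,Q-\Sigma^*)$. Thus $(X,K\Xh)$ has the law of Step~2, which by Step~3 is the stated law.

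By orthogonality, for each block $i=1,2$,
\[
\Delta_i\ge\Ex\|X_i-\Xh_i\|^2=\tr\Sigma_i^*+\Ex\|(K\Xh-\Xh)_i\|^2 .
\]
If $\tr\Sigma_i^*=\Delta_i$ for both $i$, then $\Xh=K\Xh$ almost surely, and the optimal law is unique. If $\tr\Sigma_i^*<\Delta_i$ for some $i$, add a small nonzero constant vector to the block $\Xh_i$ of Step~2. This changes the law, but preserves admissibility and mutual information. \hfill$\square$

\medskip
\emph{Proof of Corollary~\ref{closed}.} The RDF is finite, since $\varepsilon Q\in\Qo$ for small $\varepsilon>0$. If $\Sigma\succeq0$ satisfies the trace constraints, then $\Lambda^{-1/2}\Sigma\Lambda^{-1/2}$ has trace at most $p$. The arithmetic-geometric mean inequality for its eigenvalues gives $\det\Sigma\le\det\Lambda$, with equality only for $\Sigma=\Lambda$. Hence $\Lambda\preceq Q$ implies $\Sigma^*=\Lambda$.

In that case $\Lambda_i\preceq Q_i$. Steps 1 and 2 and the preceding paragraph apply verbatim to a source with a single block, and give $R_{X_i}(\Delta_i)=\frac12\log(\det Q_i/\det\Lambda_i)$. Gray's expression now follows from the standard Gaussian formula
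\[
I(X_1;X_2)=\frac12\log\frac{\det Q_1\det Q_2}{\det Q}.
\]

It remains to show that $\Sigma^*\prec Q$ forces $\Sigma^*=\Lambda$. If not, then $\det\Sigma^*<\det\Lambda$. For small $t>0$, the matrix $(1-t)\Sigma^*+t\Lambda$ lies in $\Qo$, and by concavity of $\log\det$ its determinant exceeds $\det\Sigma^*$. This contradicts the optimality of $\Sigma^*$. \hfill$\square$

\end{document}
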